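# Optimal Inapproximability of Team Size in Poor Man's Propositional Dependence Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunction of dependence atoms is a set of functional dependencies, and its satisfying teams are the tables that obey them. Meier and Reinbold enumerated the satisfying teams of polynomial size with polynomial delay. We show that the size of the largest satisfying team cannot be efficiently predicted even roughly. For every $0<\varepsilon<1/2$, it is NEXP-complete to distinguish formulas in $n$ variables that have a satisfying team with at least $2^{n^{1-\varepsilon}}$ rows from formulas whose satisfying teams have at most $2^{n^{\varepsilon}}$ rows. This holds over every fixed finite domain with at least two values. Hence, unconditionally, no polynomial-time algorithm approximates the *logarithm* of the maximum team size within a factor $n^{1-\varepsilon}$, while a factor $O(n)$ is trivial. The same follows for the worst-case output size of join queries with keys over a fixed domain.

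The proof rests on a rigidity theorem: dependence atoms can force all Boolean teams with at least five rows into a prescribed shape, up to flipping bits. As a second application, enumeration by cardinality with polynomial delay is impossible in space $2^{|\varphi|^{o(1)}}$. This application assumes that some efficiently verifiable search problem with at most $2^m$ instance–witness pairs on $m$-bit instances needs circuits of size $2^{(1/2+\Omega(1))m}$.

## 1 Introduction

Take a table LAMP with three yes/no columns: the positions $A$ and $B$ of two switches, and the state $L$ of a lamp. Its designer stipulates that any two columns determine the third. In dependence logic [21], an instance of the table is a *team*, and the stipulation reads

$${=}(\{A,B\},\{L\})\wedge{=}(\{A,L\},\{B\})\wedge{=}(\{B,L\},\{A\}).$$

The largest legal instances have four rows. Given such a specification on $n$ columns, one would like to list its legal instances, and to know beforehand how large and how numerous they are.

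Meier and Reinbold [18] studied the listing task for Poor Man's Propositional Dependence Logic $\mathcal{PDL}^-$, whose formulas are conjunctions of literals, constants and dependence atoms. They exploited the fact that flipping a column preserves all dependence atoms. With this symmetry they enumerated the satisfying teams of polynomial size, smallest first, with polynomial delay and exponential space. In polynomial space they obtained incremental delay. Meier [17] later singled out this tension between delay and space as an open question. The space-saving amortisation of Capelli and Strozecki [7] does not resolve it, since it changes the order of the output.

The size of the largest table obeying given dependencies is a basic quantity in two other areas. In database theory it is the worst-case output size of a join under functional dependencies [12]. In network coding it underlies the solvability of closure operators [10]. Over unbounded domains, exact solvability of networks is undecidable [16], and the worst-case join size is governed by the entropic bound; see [19] for a recent account. Over a fixed domain, as in propositional logic, the problem is decidable, and one may hope for efficient estimates.

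Three earlier hardness results come close to this question.

- Atserias, Grohe and Marx [2, Theorem 11] reduce maximum independent set to the worst-case size of a join. This gives strong inapproximability at the level of NP. It uses prescribed cardinalities of binary relations rather than dependencies.
- Bridoux, Durbec, Perrot and Richard [6] prove NEXP-completeness for the maximum number of fixed points of a Boolean network with a given signed interaction graph. Their problem is exact, and the signs are constraints that dependence atoms do not provide.
- Virtema [22] proves NEXP-completeness of validity in full propositional dependence logic, starting from dependency quantified Boolean formulas [20]. That reduction uses disjunction, which $\mathcal{PDL}^-$ lacks.

In this paper, we determine how well the maximum team size can be approximated over a fixed domain. Let $\omega_q(\varphi)$ be the largest number of rows of a team with entries in $\{0,\dots,q-1\}$ that satisfies a conjunction $\varphi$ of dependence atoms in $n$ variables. Our main result, Theorem 15, states that for all fixed $q\ge2$ and $0<\varepsilon<1/2$ it is NEXP-complete to distinguish

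$$\omega_q(\varphi)\ge 2^{|\varphi|^{1-\varepsilon}}\qquad\text{from}\qquad \omega_q(\varphi)\le 2^{n^{\varepsilon}}.$$

Both thresholds are essentially optimal. The resulting lower bounds on running time need no complexity assumption.

The main obstacle is the symmetry that makes enumeration efficient. Dependence atoms only see whether two entries are equal, so they cannot forbid any single row. We show that they can nevertheless impose arbitrary conditions on single rows, up to renaming the values in each column, once a team has $q+3$ rows. This lets us embed a two-prover proof system. A product code then widens the gap to its limit.

The same rigidity answers the question on delay and space, conditionally. Under the circuit lower bound hypothesis of Definition 19, enumeration by cardinality cannot have both delay and space $2^{|\varphi|^{o(1)}}$. Under a stronger form of the hypothesis, FPT delay is incompatible with FPT space (Theorem 22). We do not derive these two statements from $\mathsf P\ne\mathsf{NP}$ alone.

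## 2 Preliminaries

We write $[q]:=\{0,\dots,q-1\}$, where $q\ge2$ is a constant throughout. Logarithms are binary. Circuits have fan-in at most two, and inputs count as gates.

**Team-based Propositional Logic.** A *$q$-valued team* over a finite set $X$ of variables is a set $T$ of assignments $s\colon X\to[q]$, called *rows*. It is *Boolean* if all its values lie in $\{0,1\}$, and it is a *$k$-team* if $|T|=k$. We write $T|_P$ for the set of restrictions of its rows to $P\subseteq X$. The *agreement set* of two rows is

$$\operatorname{ag}(s,t):=\{x\in X: s(x)=t(x)\}.$$

Our constructions need neither literals nor constants, so a *formula* will be a conjunction of dependence atoms ${=}(P,Q)$. Its length $|\varphi|$ is its number of symbols, and $n:=|\mathrm{Var}(\varphi)|$. Trivial atoms ${=}(\{x\},\{x\})$ are added tacitly when a variable would otherwise not occur.

**Definition 1 (Satisfaction).** A set $Z$ of variables is *closed* for $\varphi$ if $P\subseteq Z$ implies $Q\subseteq Z$ for every atom ${=}(P,Q)$ of $\varphi$. We have $T\models\varphi$ if $\operatorname{ag}(s,t)$ is closed for all $s,t\in T$. The maximum size of a $q$-valued team over $\mathrm{Var}(\varphi)$ satisfying $\varphi$ is denoted by $\omega_q(\varphi)$.

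Subteams of satisfying teams are satisfying. The next lemma is the standard correspondence between dependencies and closure systems [1]. For a family $\mathcal A$ of subsets of $X$, put

$$\operatorname{cl}(P):=\bigcap\{A\in\mathcal A:P\subseteq A\},\qquad \delta_{\mathcal A}:=\bigwedge_{P\subseteq X}{=}(P,\operatorname{cl}(P)),$$

where the empty intersection is $X$.

**Lemma 2.** *The closed sets of $\delta_{\mathcal A}$ are exactly the intersections of subfamilies of $\mathcal A$.*

*Proof.* If $Z$ is such an intersection and $P\subseteq Z$, then $\operatorname{cl}(P)\subseteq Z$. If $Z$ is closed, the atom with $P=Z$ gives $Z=\operatorname{cl}(Z)$. ∎

**Enumeration problems.** We consider two problems from [18]. In $\mathrm{EnumTeamSize}(\mathcal{PDL}^-,\mathrm{id})$, one has to output the non-empty Boolean teams with at most $|\varphi|$ rows that satisfy $\varphi$, without repetition and by non-decreasing cardinality. In $\text{p-EnumTeamSize}(\mathcal{PDL}^-)$, the bound $|\varphi|$ is replaced by a parameter $k$.

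The *delay* bounds the time before the first output, between two outputs, and after the last one. Algorithms run on RAMs. Space $S$ means that every configuration, including the input and the current output, is encoded by $S$ bits. A step can be simulated on this encoding in time $S^{O(1)}$. The class DelayP requires polynomial delay, and DelaySpaceP requires polynomial space in addition. By [18], the first problem is in DelayP, and the second has delay $(k|\varphi|)^{O(1)}$.

**Proof systems and extractors.** The main theorem uses two published results.

**Proposition 3 ([9], building on [3]).** *For every $L\in\mathsf{NEXP}$ there are a polynomial $r$ and a polynomial-time verifier of the following kind. On input $w$ it uses $r=r(|w|)$ random bits to compute two questions $u^1,u^2\in\{0,1\}^r$. It receives answers $\pi^1(u^1),\pi^2(u^2)\in\{0,1\}^r$, and then accepts or rejects.*

1. *If $w\in L$, some functions $\pi^1,\pi^2$ make it accept with probability $1$.*
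2. *If $w\notin L$, all functions $\pi^1,\pi^2$ make it accept with probability at most $2^{-|w|}$.*

By padding, we assume $r\ge\max(|w|,q)$.

**Proposition 4 ([13, Theorem 1.5]).** *For all positive integers $r$ and $B\ge 2r$ there is a function $\mathrm{Ext}\colon\{0,1\}^B\times\Sigma\to\{0,1\}^r$ with seed set $\Sigma=\{0,1\}^{O(\log B)}$, uniformly computable in time $B^{O(1)}$, with the following property. If $y$ is uniform in a set of at least $2^{2r}$ strings, and $\sigma\in\Sigma$ is uniform and independent of $y$, then $\mathrm{Ext}(y,\sigma)$ has statistical distance at most $1/4$ from the uniform distribution.*

## 3 Results

Our object of study is the following promise problem.

**Problem 5.** Let $q\ge2$ and $0<\varepsilon<1/2$. An instance of $\mathrm{GapTeam}(q,\varepsilon)$ is a formula $\varphi$. It is positive if $\log\omega_q(\varphi)\ge|\varphi|^{1-\varepsilon}$, and negative if $\log\omega_q(\varphi)\le n^\varepsilon$.

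Section 3.1 proves the rigidity theorem, and Section 3.2 uses it to impose conditions on single rows. Section 3.3 creates a gap, which Section 3.4 amplifies. The last two sections draw consequences for size bounds and for enumeration.

### 3.1 Rigid formulas

We encode the vertices of a graph as rows, and write down all dependencies that hold for every pair of adjacent rows. If the encoding has enough columns, every satisfying team that is not very small comes from a clique.

**Definition 6 (Universal encoding).** Let $G=(V,E)$ be a finite simple graph. A map $c\colon V\to[q]^X$ is *universal* if, for every $U\subseteq V$ with $|U|\le q(q+1)$ and every $g\colon U\to[q]$, some $x\in X$ satisfies $c(v)(x)=g(v)$ for all $v\in U$.

For a pair $e=\{u,v\}$ of distinct vertices, put $A_e:=\operatorname{ag}(c(u),c(v))$. Define $\delta(G,c):=\delta_{\mathcal A}$ for $\mathcal A=\{A_e:e\in E\}$. A *labelling* of a team $T$ over $X$ is a map $\lambda\colon T\to V$ with

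$$\operatorname{ag}(s,t)=\operatorname{ag}\bigl(c(\lambda(s)),c(\lambda(t))\bigr)\qquad\text{for all }s,t\in T.$$

A universal map is injective. Moreover, $A_e$ determines $e$. Indeed, if $e\ne e'$, some variable has value $1$ at one vertex of $e'\setminus e$ and value $0$ at the other vertices of $e\cup e'$. This variable lies in $A_e\setminus A_{e'}$.

**Theorem 7 (Rigidity).** *Let $c$ be universal.*

1. *If $K$ is a clique of $G$, then $c(K)\models\delta(G,c)$.*
2. *Every $q$-valued team $T\models\delta(G,c)$ with $|T|\ge q+3$ has exactly one labelling. The labelling is injective, and its image is a clique.*

*Proof.* The first statement follows from Lemma 2. We prove the second in three steps. The last two are in the spirit of Whitney's theorem on line graphs [23].

*Step 1: every pair of rows determines an edge.* For distinct $s,t\in T$, let

$$E(s,t):=\{e\in E:\operatorname{ag}(s,t)\subseteq A_e\}.$$

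By Lemma 2, $\operatorname{ag}(s,t)=\bigcap_{e\in E(s,t)}A_e$. Since $\operatorname{ag}(s,t)\ne X$, the set $E(s,t)$ is non-empty.

Take any $q+1$ rows. For each pair $\{s,t\}$ of them, choose any edge from $E(s,t)$. The chosen edges form a graph $H$ with at most $\binom{q+1}2$ edges, and hence at most $q(q+1)$ vertices.

Suppose that $H$ has a proper $q$-colouring. By universality, some variable $x$ realises this colouring. Then $x\notin A_e$ for every chosen edge $e$. So our $q+1$ rows take pairwise different values at $x$, which is impossible.

Thus $H$ is not $q$-colourable, and therefore has a subgraph of minimum degree at least $q$. Such a subgraph has at least $\binom{q+1}2$ edges, with equality only for the complete graph $K_{q+1}$. We conclude:

$$\text{the chosen edges are pairwise distinct and form a copy of }K_{q+1}.\tag{1}$$

As $q\ge2$, each edge of a copy of $K_{q+1}$ is determined by the remaining edges. Since (1) holds for every choice, $E(s,t)$ consists of a single edge $e(s,t)$. In particular, $\operatorname{ag}(s,t)=A_{e(s,t)}$.

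*Step 2: for distinct rows $s,t,u$, the edges $e(s,t)$ and $e(s,u)$ are distinct and intersect.* For $q=2$, this is immediate from (1). Let $q\ge3$. Any two pairs of rows lie in a common set of $q+1$ rows, so by (1) different pairs have different edges.

Choose a set $R$ of $q$ rows with $t,u\in R$ and $s\notin R$, and a further row $s'\notin R\cup\{s\}$. The copies of $K_{q+1}$ belonging to $R\cup\{s\}$ and $R\cup\{s'\}$ differ, because only the first contains $e(s,t)$. Hence they share at most $q$ vertices. They share the $\binom q2$ edges belonging to $R$, so these edges form a $K_q$. The remaining edges of the first copy all contain its one vertex outside this $K_q$. Both $e(s,t)$ and $e(s,u)$ are among them.

*Step 3: the labelling.* Fix $s$. The edges $e(s,t)$ with $t\ne s$ are distinct and pairwise intersecting, and there are at least $q+2\ge4$ of them. Hence they have a unique common vertex, which we call $\lambda(s)$.

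Suppose $\lambda(s)=\lambda(t)$ for some $s\ne t$. In the $K_{q+1}$ belonging to any $q+1$ rows that include $s$ and $t$, this vertex would lie on $2q-1>q$ edges. So $\lambda$ is injective, and $e(s,t)=\{\lambda(s),\lambda(t)\}$. Thus $\lambda$ is a labelling whose image is a clique.

Finally, let $\lambda'$ be any labelling. It is injective, because distinct rows do not agree everywhere. As $A_e$ determines $e$, we have $\{\lambda'(s),\lambda'(t)\}=e(s,t)$ for all $t\ne s$. Hence $\lambda'(s)$ is the common vertex of these edges, and $\lambda'=\lambda$. ∎

Boolean rows are vectors in $\mathbb F_2^n$. Adding a vector $z$ to all rows of a team is the group action of flipping bits from [18].

**Example 8.** For $q=2$, the threshold of five rows is exact. Let $s,t,u$ encode the vertices of a triangle. Every difference of two rows of $\{s,t,u,s+t+u\}$ is also a difference of two of $s,t,u$. So this 4-team satisfies $\delta(G,c)$. It has no labelling, because two disjoint pairs of its rows have the same agreement set.

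**Corollary 9.** *Given a graph $G$ with $M\ge2$ vertices, one can compute in polynomial time a formula $\varphi_G$ with $n=O(\log M)$ variables and length at least $M$, and a map $c\colon V\to\mathbb F_2^n$, with the following property. For each $k\ge5$, the map $(z,K)\mapsto z+c(K)$ is a bijection from the pairs of a vector and a $k$-clique onto the Boolean $k$-teams satisfying $\varphi_G$. Its inverse is computable in time $M^{O(1)}$.*

*Proof.* We use the usual greedy construction of a universal map (cf. [15]). For $q=2$, there are $O(M^6)$ requirements $(U,g)$. A random column meets each of them with probability at least $1/64$. By conditional expectations, we can find a column that meets at least a $1/64$ fraction of those still unmet. Hence $O(\log M)$ columns suffice. Put $\varphi_G:=\delta(G,c)$. It has $2^n$ atoms, and $M\le 2^n\le M^{O(1)}$.

Flipping preserves agreement sets, so $z+c(K)\models\varphi_G$. Conversely, the labelling of a satisfying $k$-team $T$ gives $s+t=c(\lambda(s))+c(\lambda(t))$ for all $s,t\in T$. Hence $z:=s+c(\lambda(s))$ does not depend on $s$, and $T=z+c(\lambda(T))$.

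Every $z$ with $z+T\subseteq c(V)$ yields a labelling $s\mapsto c^{-1}(s+z)$. So $z$ and $K$ are unique, and they can be found by trying all $z$. ∎

### 3.2 Constraining single rows

The formula $\delta(G,c)$ is too long when $G$ is exponentially large. We therefore apply Theorem 7 to windows of constant size, and use the uniqueness of labellings to glue the windows together. Each window gets one variable for every function of its content, as in the long code [4].

**Theorem 10.** *Let $\psi$ be a classical 3-CNF and $\theta$ a conjunction of dependence atoms, both over a set $Z$ of variables. One can compute in polynomial time a formula $\operatorname{sim}(\psi,\theta)$, whose variables include $Z$, with the following properties.*

1. *Every Boolean team $S\models\theta$ over $Z$ that consists of models of $\psi$ equals $T|_Z$ for some $q$-valued team $T\models\operatorname{sim}(\psi,\theta)$.*
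2. *Let $T\models\operatorname{sim}(\psi,\theta)$ be $q$-valued, and let $T|_Z$ have at least $q+3$ rows. Then there is a map $\mu$ from $T$ to the Boolean models of $\psi$ with*
$$\operatorname{ag}(\mu(s),\mu(t))=\operatorname{ag}(s,t)\cap Z\qquad\text{for all }s,t\in T.$$
*Moreover, $\mu(T)\models\theta$, and $\mu(T)|_P$ has the same size as $T|_P$ for all $P\subseteq Z$.*

*Proof.* A *window* is a set $W\subseteq Z$ with $|W|\le q+5$. Let $V_W$ be the set of Boolean assignments on $W$ that satisfy all clauses of $\psi$ whose variables lie in $W$. If $W'\subseteq W$, then restriction maps $V_W$ into $V_{W'}$.

For each window, introduce fresh variables and an encoding of $V_W$ by

$$X_W:=\{x_{W,g}\mid g\colon V_W\to[q]\},\qquad c_W(a)(x_{W,g}):=g(a).$$

The map $c_W$ is universal. Let $G_W$ be the complete graph on $V_W$. Abbreviate ${=}(\{x\},\{x'\})\wedge{=}(\{x'\},\{x\})$ by $x\approx x'$. The formula $\operatorname{sim}(\psi,\theta)$ is the conjunction of $\theta$ with the following formulas, for all windows $W$:

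- **(S1)** $\delta(G_W,c_W)$;
- **(S2)** $x_{W',g}\approx x_{W,\,a\mapsto g(a|_{W'})}$ for all $W'\subseteq W$ and all $g\colon V_{W'}\to[q]$;
- **(S3)** $z\approx x_{W,\,a\mapsto a(z)}$ for all $z\in W$.

There are $O(|Z|^{q+5})$ windows, and each contributes a formula of constant length.

For the first property, extend each $a\in S$ by giving $x_{W,g}$ the value $g(a|_W)$. Then (S1) holds by Theorem 7. The variables linked in (S2) and (S3) have equal values in every row.

For the second property, choose $q+3$ rows of $T$ that are distinct on $Z$. They remain distinct on some set $U\subseteq Z$ with $|U|\le q+2$. To find $U$, repeatedly add a variable that separates two rows not yet separated; each addition increases the number of distinct restrictions.

Let $W\supseteq U$ be a window. By (S3), $T|_{X_W}$ has at least $q+3$ rows. Theorem 7 therefore gives a map $\lambda_W\colon T\to V_W$ with

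$$s(x_{W,g})=t(x_{W,g})\iff g(\lambda_W(s))=g(\lambda_W(t))\qquad\text{for all }s,t,g.\tag{2}$$

This is the only map satisfying (2). Indeed, any such map takes equal values on rows that agree on $X_W$, so it induces a labelling of $T|_{X_W}$.

Now let $U\subseteq W'\subseteq W$. By (S2), the map $s\mapsto\lambda_W(s)|_{W'}$ satisfies (2) for $W'$. Uniqueness gives

$$\lambda_W(s)|_{W'}=\lambda_{W'}(s).\tag{3}$$

Define $\mu(s)(z):=\lambda_{U\cup\{z\}}(s)(z)$. By (3), we have $\mu(s)|_W=\lambda_W(s)\in V_W$ for every window $W\supseteq U$. Every clause lies in such a window, so $\mu(s)$ is a model of $\psi$.

By (S3) and (2) for the window $U\cup\{z\}$, we have $s(z)=t(z)$ if and only if $\mu(s)(z)=\mu(t)(z)$. This is the claimed equality of agreement sets. The remaining assertions follow from it and from $T\models\theta$. ∎

### 3.3 A polynomial gap

We now let each row describe many runs of a verifier. Dependence atoms force the answers to be functions of the questions, as in [20]. Relating consistent sets of accepting runs to proofs goes back to [8]. Deriving the runs from one string by an extractor follows the approach of [24].

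**Lemma 11.** *Let $L\in\mathsf{NEXP}$, and let $r=r(|w|)$ be as in Proposition 3. There is a constant $\beta\ge1$, depending only on $L$ and $q$, with the following property. Given $w$ and an integer $B\ge2r$ with $B^\beta\le2^{|w|-1}$, one can compute in time $B^{O(1)}$ a formula $\gamma_{w,B}$ of length at most $B^\beta$, with a distinguished set $Y$ of $B$ variables, such that:*

1. *If $w\in L$, some $q$-valued team $T\models\gamma_{w,B}$ has $T|_Y=\{0,1\}^Y$.*
2. *If $w\notin L$, then $T|_Y$ has at most $2^{2r}$ rows for every $q$-valued team $T\models\gamma_{w,B}$.*

*Proof.* Take $\mathrm{Ext}$ from Proposition 4. We build a circuit whose inputs are a string $y\in\{0,1\}^B$ and answers $a^1_\sigma,a^2_\sigma\in\{0,1\}^r$ for every seed $\sigma\in\Sigma$. For each $\sigma$, it computes the questions $u^1_\sigma,u^2_\sigma$ that the verifier asks on the random string $\mathrm{Ext}(y,\sigma)$. It also computes the verdict on the answers $a^1_\sigma,a^2_\sigma$. It accepts if all verdicts are positive. As $|w|\le r\le B$, the circuit has size $B^{O(1)}$.

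Let $Z$ contain one variable per gate, and let $Y$ consist of the variables for $y$. Let $\psi$ be the usual 3-CNF stating that all gates are evaluated correctly and that the circuit accepts. Reading strings as sets of variables, put

$$\theta:=\bigwedge_{\sigma\in\Sigma}\bigl({=}(u^1_\sigma,a^1_\sigma)\wedge{=}(u^2_\sigma,a^2_\sigma)\bigr),\qquad\gamma_{w,B}:=\operatorname{sim}(\psi,\theta).$$

Choose $\beta$ so that $B^\beta$ bounds both $|\Sigma|$ and $|\gamma_{w,B}|$ for all $w$ and all $B\ge 2r$.

Let $w\in L$. For each $y$, take the accepting computation in which all answers come from the functions in Proposition 3(1). These computations form a team satisfying $\theta$, and Theorem 10(1) applies.

Let $w\notin L$ and $T\models\gamma_{w,B}$. If $T|_Z$ has at most $q+2\le2^{2r}$ rows, we are done. Otherwise, let $S:=\mu(T)$ be as in Theorem 10(2). Since $S\models\theta$, there are functions $\pi^1_\sigma,\pi^2_\sigma$ such that $a^i_\sigma=\pi^i_\sigma(u^i_\sigma)$ in every row of $S$.

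Let $D\subseteq\{0,1\}^r$ be the set of random strings on which the verifier accepts against at least one of the pairs $(\pi^1_\sigma,\pi^2_\sigma)$. Its density is at most $|\Sigma|\cdot2^{-|w|}\le1/2$. All rows of $S$ are accepting computations, so $\mathrm{Ext}(y,\sigma)\in D$ for all $y\in S|_Y$ and all $\sigma$.

For uniform $y\in S|_Y$ and uniform $\sigma$, the output of the extractor thus has distance at least $1/2$ from uniform. By Proposition 4, $S|_Y$ has fewer than $2^{2r}$ rows. The same then holds for $T|_Y$. ∎

### 3.4 The optimal gap

Lemma 11 spends length $B^\beta$ to obtain $2^B$ rows, so it is far from the threshold in Problem 5. To remove this loss, we attach many small copies of $\gamma_{w,B}$ to overlapping parts of a product code.

Fix $L\in\mathsf{NEXP}$ and $0<\varepsilon<1/2$, and take $\beta$ from Lemma 11. Choose integer constants

$$b>2/\varepsilon,\qquad d\ge2\beta/\varepsilon.$$

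Let $F$ be the field with $p:=2^b$ elements, each written as $b$ bits. On input $w$, let $j$ be the least integer with $2^j\ge2r$, and put

$$N:=p^{jd},\qquad B:=b\,p^j=b\,N^{1/d}.$$

Since $2^j<4r$, both numbers are polynomial in $|w|$. Hence Lemma 11 applies to all sufficiently long $w$, and we consider only these for now. Constants in the $O$-notation may depend on $L$, $q$ and $\varepsilon$.

Consider the grid $\Gamma:=(F^j)^d=F^{jd}$, which has $N$ points. We use two kinds of subsets.

- A *line* consists of the $p$ points obtained by varying one of the $jd$ coordinates and fixing the others.
- A *fibre in direction $i$* consists of the $p^j$ points obtained by varying the $i$-th component in $(F^j)^d$ and fixing the others. We identify it with $F^j$ through this component.

There are at most $jdN$ lines and at most $dN$ fibres. Give each point $b$ variables of its own, and write $X_H$ for the variables of the points in $H\subseteq\Gamma$. A fibre has exactly $B$ variables. The formula $\varphi_w$ is the conjunction of:

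- **(A1)** ${=}(X_H,X_\ell)$ for every line $\ell$ and every $H\subseteq\ell$ with $|H|=p/2$;
- **(A2)** for every fibre $\Phi$, a copy of $\gamma_{w,B}$ in which $Y$ is renamed to $X_\Phi$ and all other variables are fresh;
- **(A3)** ${=}(X_\Gamma,X)$, where $X$ is the set of all variables in (A1) and (A2).

This formula is computable in polynomial time, and

$$N\le n\le|\varphi_w|=O(jN+NB^\beta)=O(N^{1+\beta/d}).\tag{4}$$

**Lemma 12.** *If $w\in L$, then $\log\omega_q(\varphi_w)\ge N^{1-1/b}$.*

*Proof.* Consider the polynomials over $F$ in $jd$ variables with degree less than $p/2$ in each variable. They form a vector space of dimension $(p/2)^{jd}=N^{1-1/b}$. Their tables of values on $\Gamma$ are pairwise distinct Boolean assignments to $X_\Gamma$. On a line, such a table is a univariate polynomial of degree less than $p/2$, so any $p/2$ values determine it. Hence the tables satisfy (A1).

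For every fibre $\Phi$, fix a team as in Lemma 11(1) for its copy of $\gamma_{w,B}$. Extend each table by choosing, for every $\Phi$, one row of that team which agrees with the table on $X_\Phi$. These choices are compatible, because different copies share only variables of $X_\Gamma$.

On each copy we obtain a subteam of the fixed team, so (A2) holds. Each table is extended once, so (A3) holds. ∎

We say that two rows *differ at a point* if they differ on one of its variables.

**Lemma 13.** *Let $T\models\varphi_w$ be $q$-valued. Two rows of $T$ that differ somewhere on a fibre differ on at least a $2^{-j}$ fraction of its points.*

*Proof.* Let $D\subseteq F^j$ be the set of points of the fibre at which the rows differ. By (A1), every line of the fibre that meets $D$ contains at least $p/2$ points of $D$.

We show by induction on $j$ that every non-empty $D\subseteq F^j$ with this property has at least $(p/2)^j$ points. The case $j=1$ is the property itself. For $j>1$, slice $F^j$ according to the last coordinate. A line in the last direction through a point of $D$ shows that at least $p/2$ slices meet $D$. The induction hypothesis applies within each of them. ∎

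The next proof adapts the subgrid argument that Gopalan, Guruswami and Raghavendra [11] use for list decoding product codes.

**Lemma 14.** *If $w\notin L$, then $\log\omega_q(\varphi_w)=O(N^{2/b})$.*

*Proof.* Let $T\models\varphi_w$ be $q$-valued. By Lemma 11(2), $T$ has at most $2^{2r}$ restrictions to each fibre. So there are at most $dN\,2^{4r}$ choices of a fibre and two distinct restrictions to it. By Lemma 13, each choice gives a subset of $F^j$ of density at least $2^{-j}$, namely the set of points where the two restrictions differ.

Draw

$$h:=2^j\bigl(4r+\lceil\log(dN)\rceil\bigr)$$

independent uniform points of $F^j$. They miss any one of these subsets with probability at most

$$(1-2^{-j})^h\le\exp(-h/2^j)<\frac1{dN\,2^{4r}}.$$

By the union bound, some set $I\subseteq F^j$ with $|I|\le h$ meets all of them. In other words:

$$\text{in every fibre, two rows of }T\text{ that agree on }I\text{ agree on the whole fibre.}\tag{5}$$

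Put $\Gamma_i:=(F^j)^i\times I^{d-i}$ for $0\le i\le d$. Suppose that $s,t\in T$ agree on $\Gamma_{i-1}$, and take a point of $\Gamma_i$. In the fibre in direction $i$ through this point, the points corresponding to $I$ lie in $\Gamma_{i-1}$. By (5), $s$ and $t$ agree on this fibre. Hence they agree on $\Gamma_i$.

By induction, rows that agree on $\Gamma_0=I^d$ agree on all of $\Gamma$. By (A3), they are then equal. The set $I^d$ carries at most $bh^d$ variables, so

$$|T|\le q^{bh^d}.$$

Finally, $r\le2^j$ and $\log(dN)=O(j)$ give $h=O(2^{2j})$. Thus $h^d=O(2^{2jd})=O(N^{2/b})$. ∎

We arrive at the main result.

**Theorem 15.** *For every $q\ge2$ and $0<\varepsilon<1/2$, the problem $\mathrm{GapTeam}(q,\varepsilon)$ is NEXP-complete under polynomial-time many-one reductions.*

*Proof.* For membership, guess a team, which has at most $q^n$ rows, and check its size and all pairs of rows.

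For hardness, let $L\in\mathsf{NEXP}$ and map $w$ to $\varphi_w$. Note that $N\ge|w|$. Let $w$ be sufficiently long. If $w\notin L$, then Lemma 14 and $2/b<\varepsilon$ give

$$\log\omega_q(\varphi_w)\le N^\varepsilon\le n^\varepsilon.$$

If $w\in L$, then (4) and $\beta/d\le\varepsilon/2$ give

$$|\varphi_w|^{1-\varepsilon}=O\bigl(N^{(1+\varepsilon/2)(1-\varepsilon)}\bigr)=O(N^{1-\varepsilon/2}).$$

Since $1/b<\varepsilon/2$, this is at most $N^{1-1/b}$, and Lemma 12 shows that $\varphi_w$ is positive. The finitely many short inputs are mapped to fixed positive or negative instances. ∎

Neither threshold can be moved much further. On one side, $\log\omega_q(\varphi)\le n\log q$. On the other, a team with $K$ rows can be guessed and checked in time polynomial in $K+|\varphi|$. Hardness with $n^{o(1)}$ in place of $n^\varepsilon$ would therefore put every language in NEXP into nondeterministic time $2^{|w|}$, contrary to the nondeterministic time hierarchy theorem.

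### 3.5 Consequences for size bounds

An algorithm *approximates $\log\omega_q$ within a factor $\rho$* if it returns a number $v$ with $\log\omega_q(\varphi)\le v\le\rho\log\omega_q(\varphi)$. A factor $n\lceil\log q\rceil$ is trivial: we have $\omega_q(\varphi)\ge2$ exactly if the least closed set is not $\mathrm{Var}(\varphi)$, and this can be tested in polynomial time.

**Corollary 16.** *For all $q\ge2$ and $0<\varepsilon<1$ there is $\delta>0$ such that no deterministic algorithm with running time $O(2^{|\varphi|^\delta})$ approximates $\log\omega_q$ within a factor $n^{1-\varepsilon}$.*

*Proof.* By decreasing $\varepsilon$, we may assume that it is rational. On negative instances of $\mathrm{GapTeam}(q,\varepsilon/3)$, the algorithm returns at most $n^{1-2\varepsilon/3}$. On positive instances it returns at least $|\varphi|^{1-\varepsilon/3}$, which is larger. So it solves this problem.

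By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^{|w|})$. Its reduction from Theorem 15 has output length at most $|w|^a$ on long inputs, for some constant $a$. Take $\delta:=1/(2a)$. ∎

Next we consider the number of outputs of an enumeration without a size bound. Let $t(\varphi)$ be the number of non-empty Boolean teams satisfying $\varphi$.

**Corollary 17.** *For $0<\varepsilon<1/2$, it is NEXP-hard to distinguish $t(\varphi)\ge2^{2^{n^{1-\varepsilon}}}$ from $t(\varphi)\le2^{2^{n^\varepsilon}}$.*

*Proof.* Put $\omega:=\omega_2(\varphi)$. All subteams of a largest team are satisfying, and every non-empty satisfying team is the set of entries of an $\omega$-tuple of rows. Hence $2^\omega-1\le t(\varphi)\le2^{n\omega}$. Now apply Theorem 15 with $\varepsilon/2$. Its reduction can be arranged to make $n$ exceed any given constant. ∎

**Corollary 18.** *Fix $q\ge2$ and $0<\varepsilon<1/2$. Consider natural join queries with $n$ attributes and one key constraint per relation, over databases with domain $[q]$. It is NEXP-hard to distinguish worst-case output size at least $2^{n^{1-\varepsilon}}$ from worst-case output size at most $2^{n^\varepsilon}$.*

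*Proof.* For each atom ${=}(P,Q)$ of $\varphi$, take a relation with attributes $P\cup Q$ and key $P$, and join all these relations. The output on any legal database satisfies $\varphi$. Conversely, the projections of a satisfying team form a legal database whose join contains the team. Hence the worst-case output size is $\omega_q(\varphi)$. ∎

### 3.6 Memory space for enumeration by cardinality

We return to the algorithms of Meier and Reinbold. If $\mathsf P=\mathsf{NP}$, a prefix search solves $\mathrm{EnumTeamSize}(\mathcal{PDL}^-,\mathrm{id})$ with polynomial delay and space. A lower bound therefore has to rest on an assumption. Ours says that some table of witnesses cannot be compressed to about the square root of its size.

**Definition 19.** A *sparse search problem* is a family of circuits $R_m(y,u)$ of size $m^{O(1)}$, with $y\in\{0,1\}^m$, such that $R_m$ accepts at most $2^m$ pairs $(y,u)$. A circuit *solves* $R_m$ if it outputs a witness $u$ for each $y$ that has one.

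*Hypothesis H* states that there are a sparse search problem and $\eta>0$ such that, for infinitely many $m$, no circuit of size $2^{(1/2+\eta)m}$ solves $R_m$. *Hypothesis H$_{\rm lin}$* requires in addition that $R_m$ has size $O(m)$.

Hypothesis H holds if some language in UP needs circuits of size $2^{(1/2+\Omega(1))m}$. It also holds if inverting some length-preserving polynomial-time function needs circuits of that size. The latter is the setting of Hellman's time–memory trade-off [14].

**Example 20.** The analogous hardness holds for a random oracle. Let $\mathcal O\colon\{0,1\}^{4m-1}\to\{0,1\}^{3m}$ be random, and let $R_m$ accept $(y,u)$ if $\mathcal O(y,u)=0$. With high probability, at most $2^m$ pairs are accepted and at least $K:=\lceil2^m/3\rceil$ strings $y$ have a witness.

Fix an oracle circuit with at most $2^m/m$ wires. Running it on all $y$ and checking its outputs takes at most $2^{2m}$ queries. These find $K$ zeros with probability at most $\binom{2^{2m}}K2^{-3mK}\le2^{-mK}$. There are only $2^{O(2^m)}$ such circuits, so with high probability none of them solves $R_m$.

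An enumeration algorithm can gain time by printing the flips of a team that it already knows. The logarithmic number of variables in Corollary 9 limits this gain to a polynomial factor.

**Lemma 21.** *Let $C$ be a circuit with $s$ gates, let $5\le k\le s$, and put $M:=k\,2^{3\lceil s/k\rceil}$. In time $M^{O(1)}$ one can compute a formula $\varphi_{C,k}$ of length at least $k$, with $2^n\le M^{O(1)}$, such that:*

1. *No satisfying Boolean team has more than $k$ rows.*
2. *There is an exactly $2^n$-to-one map from the satisfying Boolean $k$-teams onto the inputs accepted by $C$, computable in time $M^{O(1)}$.*

*Proof.* Partition the gates into $k$ non-empty groups of size at most $\lceil s/k\rceil$. We define a graph. A vertex consists of a group and an assignment to its gates and their predecessors. The assignment must evaluate the gates of the group correctly, and must give the output gate the value $1$ if that gate is in the group. Two vertices are adjacent if their groups differ and their assignments agree on common gates.

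This graph is $k$-partite, and its $k$-cliques correspond bijectively to the accepting computations of $C$. Add isolated vertices until there are $M$ vertices, and apply Corollary 9. ∎

**Theorem 22.**

1. *Assume H. There is $\delta>0$ such that no algorithm for $\mathrm{EnumTeamSize}(\mathcal{PDL}^-,\mathrm{id})$ has both delay and space $O(2^{|\varphi|^\delta})$. In particular, this problem lies in $\mathsf{DelayP}\setminus\mathsf{DelaySpaceP}$.*
2. *Assume H$_{\rm lin}$. No algorithm for $\text{p-EnumTeamSize}(\mathcal{PDL}^-)$ has both delay and space $f(k)\,|\varphi|^{O(1)}$, for any function $f$.*

*Proof.* Let $(R_m)$ and $\eta$ witness the hypothesis, and put $J:=\lceil2^{m/2}\rceil$. Sort the accepted pairs $(y,u)$ lexicographically. Cut this list into at most $J$ non-empty intervals, each with at most $J$ pairs. Adding two comparisons with constants to $R_m$ gives a circuit $C_i$ that accepts exactly the pairs of the $i$-th interval. After padding, all $C_i$ have the same size $s=O(|R_m|)$.

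Fix $k$ with $5\le k\le s$, and let $M$ be as in Lemma 21. Suppose that an enumeration algorithm has delay and space at most $\Delta$ on all formulas $\varphi_{C_i,k}$, where $k$ is the parameter in the second case. For each $i$, record its configuration just after it outputs the last team with $k-1$ rows. From there it outputs exactly the satisfying $k$-teams, of which there are at most $2^nJ$. It halts within $(2^nJ+1)\Delta$ further steps.

We build a circuit that solves $R_m$. For each $i$, it has the recorded configuration, a description of $C_i$, and the last pair of the $i$-th interval hardwired. On input $y$, it selects the first interval whose last pair has first component at least $y$. If $y$ has a witness, the least accepted pair $(y,u)$ lies in this interval. The circuit then simulates the algorithm from the recorded configuration. It decodes each output by Lemma 21, and keeps a pair with first component $y$.

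The selection and the simulation together need size

$$J\cdot(\Delta M)^{O(1)},\tag{6}$$

where the exponent does not depend on $k$.

For the first statement, take $k:=s$. Then $M=8s$, so $|\varphi_{C_i,k}|\le m^a$ for large $m$, where $a$ depends only on $(R_m)$. With $\delta:=1/(2a)$ we get $\Delta=O(2^{\sqrt m})$. Thus (6) is $2^{m/2+O(\sqrt m)}$, which contradicts H.

For the second statement, we have $s=O(m)$, and we take $k$ constant. Then (6) is at most $f'(k)\,2^{m/2+O(m/k)}$ for some function $f'$, where the implied constant does not depend on $k$. For sufficiently large $k$, this is below $2^{(1/2+\eta)m}$ for all large $m$, which contradicts H$_{\rm lin}$. ∎

Membership in DelaySpaceP would also have a cryptographic consequence. Let $g\colon\{0,1\}^{2m}\to\{0,1\}^m$ be computable in polynomial time, and let $C$ accept the preimages of a most frequent value. Record one configuration as above, with $k=s$. This is advice of a fixed polynomial length, from which $K$ colliding inputs can be computed in time $(mK)^{O(1)}$ for every $K\le2^m$. Keyless multi-collision resistant hash functions in the sense of Bitansky, Kalai and Paneth [5] would then not exist.

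## 4 Conclusion

We have shown that, over every fixed domain, it is NEXP-complete to distinguish functional dependencies that admit tables with $2^{n^{1-\varepsilon}}$ rows from those that admit at most $2^{n^\varepsilon}$ rows. The reason is rigidity: from a constant number of rows on, conjunctions of dependence atoms can simulate arbitrary 3-CNF conditions on single rows. Under Hypothesis H, rigidity also shows that polynomial delay in order of cardinality is incompatible with space $2^{|\varphi|^{o(1)}}$.

Several questions remain. Does Theorem 15 hold when positive instances are required to have teams with $2^{\Omega(n)}$ rows? Can Hypothesis H be replaced by $\mathsf{NP}\not\subseteq\mathsf P/\mathrm{poly}$? Finally, our rigidity argument applies the pigeonhole principle to $q+1$ rows, and says nothing about the limit $q\to\infty$ for a fixed formula. Is the entropic bound equally hard to approximate?
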